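# Updates of Equilibrium Prop Need Quartic Time to Cross a Deep Random Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation (EP) trains a recurrent network with symmetric weights by letting its own dynamics carry the output error to the other layers. Ernoult et al. (2019) proved that these updates equal the gradients of Backpropagation Through Time (BPTT) step by step. They also observed that gradients shrink from layer to layer and that deep networks settle slowly. We prove a sharp law linking the two effects. In a wide network with independent Gaussian or uniform weights and polynomially bounded gains, the error signal needs order $L^4/\log^3L$ steps to cross $L$ layers. This holds whatever the weight variances, the input and the stable steady state reached, and we find the best possible attenuation per layer in closed form. We then show that no redesign of the neurons, such as adding momentum, brings the time below order $L^2/\log L$. Both orders are attained. The exponent four extends to convolutional networks with max-pooling, and to orthogonal weights when a fixed fraction of the neurons is saturated.

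## 1 Introduction

Backpropagation became practical for deep networks partly because of a theory of initialization. With the right variance, random weights preserve the mean square of the error signal, which then crosses $L$ layers in $L$ steps (Glorot and Bengio, 2010; Schoenholz et al., 2017). Algorithms meant to run on physical hardware need a theory of the same kind.

Equilibrium Propagation (Scellier and Bengio, 2017) is a leading such algorithm. Ernoult et al. (2019) showed that it computes the same gradients as BPTT, but this equality does not say how large these gradients are or when they arrive. In their experiments, gradients lose up to a factor of ten per layer, and their energy-based tests use first phases of 800, 5000 and 30000 steps for one, two and three hidden layers. Later work reaches greater depth with skip connections or intermediate error signals (Liu and Chen, 2025; Lin et al., 2025; Sankar Vinayak and Srinivasan, 2025). This leaves open whether a better choice of variances, activation or neuron dynamics would be enough.

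The general bound available comes from symmetry alone. Chebyshev expansions (Demko et al., 1984; Carne, 1985) show that about $L^2$ steps are needed, and they leave open that momentum restores linear time. Going further requires handling the dependence of the steady state on the weights. Agarwala and Schoenholz (2022) observed that predictions which ignore this dependence fail for symmetric weights.

The closest mathematical work concerns random band matrices. Their squared resolvent entries obey a diffusion equation (Wegner, 1979; Erdős et al., 2013), and for homogeneous variances a fourth-root length scale appears at the spectral edge (see Sodin, 2010; Yang and Yin, 2025). We show that this homogeneous case is extremal: no variance profile does better, and neither do neuron gains chosen after seeing the weights. Our contributions are the following:

- We bound every update of EP, and every gradient of BPTT, at all stable steady states of a random network at once. After $t$ steps, the error has reached depth about $t^{1/4}$ (Theorem 1).
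- We show that with arbitrary internal neuron dynamics it reaches at most depth about $t^{1/2}$ (Theorem 2).
- We show that both laws are sharp, logarithms included (Corollary 3, Theorem 4).
- We treat output neurons inside the recurrent loop, convolutional layers and orthogonal weights (Section 4).

## 2 Background

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

### 2.1 Layered Convergent RNNs

The $n$ neurons form layers $0,\dots,L$, numbered from the output side, with at most $N\ge2$ neurons each. The weight matrix $W$ is real and symmetric, has zero diagonal, and connects only equal or adjacent layers. Skip connections fit this description if layers are defined by graph distance from the output.

The *prototypical* and *energy-based* dynamics of Ernoult et al. are
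$$s_{t+1}=\sigma(Ws_t+b),\qquad s_{t+1}=(1-\epsilon)s_t+\epsilon\,\sigma'(s_t)\odot(W\sigma(s_t)+b),$$
where $\sigma$ is nondecreasing and $b$ contains the biases and the static input. In both cases the Jacobian at a steady state has the form
$$J=\Lambda+D_1WD_2,\qquad \Lambda,D_1,D_2\text{ real diagonal},\quad D_1D_2\ge0. \tag{1}$$
In the first case $\Lambda=0$, $D_1=\operatorname{diag}\sigma'$ and $D_2=I$. In the second, $D_1=D_2=\sqrt\epsilon\operatorname{diag}\sigma'$.

We call $J$ *stable* if its spectral radius satisfies $\rho(J)\le1$. We let $\gamma\ge2$ be a bound on $\|W\|$, $\|D_1\|$ and $\|D_2\|$.

### 2.2 Error Signals of EP and BPTT

Let $\mathbf e$ be the gradient of the cost at the steady state, supported on layer 0. Ernoult et al. (Corollary 3 and Lemma 4) show that at a steady state, in the limit of weak nudging,
$$\Delta^{\rm EP}_s(t)=-J^t\mathbf e,\qquad \nabla_s^{\rm BPTT}(t)=(J^\top)^t\mathbf e .$$
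The update of a synapse is linear in the updates of its two neurons. The class (1) is closed under transposition, so bounds over this class apply to both algorithms.

Write $X_{\ell0}$ for the block of a matrix $X$ from layer 0 to layer $\ell$. Its *transmission* is
$$\mathcal T_\ell(X)=\tfrac1N\|X_{\ell0}\|_F^2 .$$
This is the mean-square quantity that feedforward initializations preserve.

It controls the actual signal when the cost reads layer 0 through a readout outside the dynamics, as in Laborieux et al. (2021). Indeed, let the readout $Q$ have $k$ rows and independent centered entries of variance $1/N$, drawn independently of $X$. Then $\mathbf e=Q^\top r$, where $r$ is the output error, and
$$\mathbb E_Q\sup_{|r|\le1}|X_{\ell0}Q^\top r|^2\le k\,\mathcal T_\ell(X).$$

### 2.3 Random Weights

The initial weights are $W^0_{jk}=W^0_{kj}=\sqrt{v_{jk}}\,\xi_{jk}$, with arbitrary deterministic variances $0\le v_{jk}\le1/N$ on the allowed connections. The $\xi_{jk}$, $j<k$, are independent, centered and of unit variance. They are either all Gaussian or all uniform. A larger overall scale can be absorbed into the activation.

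We allow any weights $W$ with $\|W-W^0\|_F\le R$, where $R\ge1$, for instance weights produced by training. Finite-width corrections are measured by
$$\eta=\min\Big\{1,\;RL\sqrt{\log N/N}\Big\}.$$

## 3 Equilibrium Propagation in Deep Random Networks

### 3.1 After $t$ Steps the Error Has Reached Depth $t^{1/4}$

Two effects each cost a square root. Because the weights are symmetric, $J^t$ is close to a polynomial in $J$ of degree about $\sqrt t$. Because they are random, the intensity carried by that polynomial moves between layers like a random walk. Our main theorem, proved in Appendix A, states that no stable network avoids this.

**Theorem 1 (Quartic law).** *There is an event of probability at least $1-e^{-N}$, depending only on $W^0$, on which the following holds for all $R$ and $W$ as above, all stable $J$ of the form (1), and all $2\le\ell\le L$.*

*(a) For every $t\ge1$,*
$$\mathcal T_\ell(J^t)\le(\gamma t)^C\Big[\exp\big(-(\ell^4/t)^{1/3}\big)+\sqrt\eta\Big].$$

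*(b) Let $\rho(J)\le\rho$ with $\frac12\le\rho<1$, and let $\tau=1/(1-\rho)$ be the relaxation time. Then the total signal $\sum_tJ^t=(I-J)^{-1}$ satisfies*
$$\mathcal T_\ell\big((I-J)^{-1}\big)\le(\gamma\tau)^C\left[\left(\frac{1-(1-\rho^2)^{1/4}}{1+(1-\rho^2)^{1/4}}\right)^{\ell}+\ell^C\eta\right].$$

The diagonal matrices in (1) may depend on the weights in any way. One event therefore covers every activation, every input and every stable steady state, even if there are exponentially many.

For relaxation times of 10, 100 and 1000 steps, the rate in (b) is a mean-square loss per layer by a factor of about 4.9, 2.2 and 1.5.

### 3.2 No Neuron Dynamics Goes Beyond Depth $t^{1/2}$

Now let neuron $j$ be any time-invariant dynamical system that receives the current $(Ws)_j+b_j$ and emits one output $s_j$, with a delay of at least one step. This includes momentum, adaptation and oscillators, with different parameters for each neuron.

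Linearize at a steady state. Let the diagonal matrix $\chi(t)$, $t\ge1$, contain the impulse responses of the isolated neurons. The impulse response of the network is determined by
$$\Gamma(t)=\chi(t)+\sum_{0<k<t}\chi(k)\,W\,\Gamma(t-k).$$
Under a constant nudging current, the successive neural updates are $-\Gamma(t)\mathbf e$. Stability now means that these responses are bounded.

**Theorem 2 (Arbitrary neurons).** *On the event of Theorem 1, suppose that $\|W\|$, $\|\chi(t)\|$ and $\|\Gamma(t)\|$ are at most $\gamma$ for all $t$. Then, for all $t\ge1$ and $\ell\le L$,*
$$\mathcal T_\ell(\Gamma(t))\le(\gamma t)^C\Big[\exp\big(-\ell^2/(2t)\big)+\sqrt\eta\Big].$$

### 3.3 Both Laws Are Sharp

Fix $q\ge2$. We say that a matrix $X$ *crosses* the network if $\mathcal T_L(X)\ge L^{-q}$. This tolerates polynomial attenuation, which layer-wise learning rates could offset.

**Corollary 3.** *There are $c_q,C_q>0$ with the following property. Let $L\ge2$, $\gamma,R\le L^q$ and $N\ge L^{C_q}$. Under the hypotheses of Theorems 1 and 2:*

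| If this matrix crosses | then |
|---|---|
| $\sum_{t\le K}J^t$ | $K\ge c_qL^4/\log^3L$ |
| $(I-J)^{-1}$ | $\tau\ge c_q(L/\log L)^4$ |
| $\sum_{t\le K}\Gamma(t)$ | $K\ge c_qL^2/\log L$ |

For the converse, take widths $N/2,N,\dots,N,N/2$ and no connections within layers. Take Gaussian weights, of variance $1/N$ between the first two and between the last two layers, and $1/(2N)$ elsewhere. Let $J=\frac\rho2W^0$. This is the Jacobian of a linear network with any input, or of a tanh network at rest.

**Theorem 4 (Sharpness).** *Let $L\ge2$ and $0<\rho<1$, and define $\mu$ by $\tanh(\mu/2)=(1-\rho^2)^{1/4}$. Almost surely as $N\to\infty$, we have $\limsup\rho(J)\le\rho$ and*
$$\mathcal T_L\big((I-J)^{-1}\big)\to\frac{2}{\rho^2\sinh\mu\,\sinh(\mu L)} .$$
*Thus the rate in Theorem 1(b), which equals $e^{-\mu}$, is optimal. For large $L$ and sufficiently large $N$, all three bounds of Corollary 3 are attained up to constant factors, with transmission at least 1. The third is attained by neurons with momentum.*

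## 4 Other Architectures

### 4.1 Output Neurons Inside the Loop

In the experiments of Ernoult et al., ten output neurons feed back into the network, so the steady state depends on the readout. When convergence is guaranteed by contraction, transmission still controls the signal (Appendix C).

**Proposition 5.** *Consider a prototypical network with $|\sigma|\le1$, $0\le\sigma'\le1$, $|\sigma''|\le\gamma$ and $\|W\|\le\rho=1-1/\tau<1$. Let $J$ be its Jacobian at the steady state. Attach $k$ output neurons to layer 0 by reciprocal weights $Q$ with fresh independent $\mathcal N(0,1/N)$ entries. On the event $\mathcal C$ that the enlarged weight matrix has norm at most $\rho$, let $\hat J$ be the Jacobian at the new steady state. Then*
$$\mathbb E_Q\Big[1_{\mathcal C}\,\|(\hat J^t)_{\ell,\rm out}\|\Big]\le\sum_{i<t}\sqrt{k\,\mathcal T_\ell(J^i)}+Ck\gamma\tau t^2\sqrt{\log n/N}.$$

### 4.2 Convolutional Architecture

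Replace each neuron by a channel carrying a vector in $\mathbb R^P$, so that $N$ counts channels. For connected channels $j<k$, let
$$W^0_{jk}=(W^0_{kj})^\top=\sum_{r\le r_0}\xi_{jkr}B_{jkr}.$$
Here the $\xi_{jkr}$ are as in Section 2.3, and the $B_{jkr}$ are deterministic real $P\times P$ matrices of norm at most $N^{-1/2}$. For a convolution they are scaled spatial shifts. Consider Jacobians $J=D_1WD_2$, where $D_1,D_2$ are block diagonal over channels, possibly with rectangular blocks, and $D_2D_1$ is symmetric positive semidefinite.

This includes the max-pooling layers of Ernoult et al., away from ties. Give each channel two parts, one at the resolution before pooling and one after. If $\Pi_j$ selects the maxima, put $E_j=(\Pi_j\;\;I)$. Then $D_1=\operatorname{diag}(\sigma')E$ and $D_2=E^\top$.

**Theorem 6.** *Theorem 1(b) holds for these networks, with the same rate and with $C$ depending on $P$ and $r_0$.*

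### 4.3 Orthogonal Weights

Let all layers have width $N$, with no connections within layers. Let $W_{\ell,\ell+1}=\omega_\ell O_\ell$, with fixed scalars $\omega_\ell$ and independent Haar orthogonal matrices $O_\ell$. With identical linear neurons, this network splits into $N$ scalar chains and can escape the quartic law. Saturated neurons, such as inactive ReLUs, bring the law back.

**Theorem 7.** *Fix $L$, $\gamma$ and $p\in(0,1]$. Almost surely, for all $t\ge1$ and $2\le\ell\le L$,*
$$\limsup_{N\to\infty}\ \sup_J\ \mathcal T_\ell(J^t)\le(\gamma t/p)^C\exp\big(-c\,p^2(\ell^4/t)^{1/3}\big).$$
*The supremum is over all stable $J$ of the form (1) such that $D_1D_2$ vanishes on at least $pN$ neurons of each layer.*

## 5 Discussion

The equality between EP and BPTT holds at any depth. Our results locate the cost of depth in the network that both algorithms train. With independent random weights, the best tuning gives a crossing time of about $L^4$, and the best neuron design gives about $L^2$. A feedforward network needs $L$ steps.

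A faster design must leave our hypotheses. It can shorten the distance to the error source, as skip connections and intermediate losses do. It can use scales that vary exponentially with depth (Xie and Seung, 2003), or a deterministic backbone such as identity couplings. It can also give neurons separate forward and backward ports, as in predictive coding or the doubled dynamics of Scurria (2026).

The results have limits. They concern infinitesimal nudging and wide networks, and the width required by our proofs is a large power of $L$. They bound a mean square over error directions, so a vanishing fraction of directions may still pass, and training might learn to use them. They are therefore statements about signal propagation and do not bound the final loss.

# Appendix

## A Proof of Theorems 1 and 2

We first show that intensities obey a transport equation, uniformly over all neuron gains. We then use stability and the Schwarz lemma to show that this transport loses intensity at a definite rate. Contour integrals give the theorems.

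### A.1 A Change of Variables

Put $\psi\equiv1$ for Gaussian weights, and $\psi(x)=(3-x^2)/2$ when the $\xi_{jk}$ are uniform on $(-\sqrt3,\sqrt3)$. The next lemma uses a classical device for deriving loop equations (see Johansson, 1998).

**Lemma 8.** *Let $\xi\in\mathbb R^m$ have independent coordinates with one of these two laws. Let $\mathcal K$ be an open subset of $\mathbb R^m$, respectively of the cube. Let $V:\mathcal K\to\mathbb R^m$ be smooth, with $|V(\xi)-V(\xi')|\le|\xi-\xi'|/8$ for all $\xi,\xi'\in\mathcal K$. Put $\mathcal DV=\sum_i(\xi_iV_i-\psi(\xi_i)\partial_iV_i)$. Then*
$$\mathbb E\Big[1_{\mathcal K}\exp\big(\mathcal DV-C|V|^2-C\|\nabla V\|_F^2\big)\Big]\le1 .$$

*Proof.* For a real matrix with $\|B\|\le\frac12$, the power series of the logarithm gives
$$\log\det(I-B)\ge-\operatorname{tr}B-\|B\|_F^2.$$

In the Gaussian case, $\xi\mapsto\xi-V$ is injective on $\mathcal K$. The measure of its image is $\mathbb E[1_{\mathcal K}e^{\xi\cdot V-|V|^2/2}\det(I-\nabla V)]$. This is at most 1, which gives the claim.

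In the uniform case, put $f(y)=\frac18\tanh(8y)$ and $\tilde V_i=\psi(\xi_i)f(V_i)$. The Lipschitz constant of $\tilde V$ is at most $\frac{\sqrt3}8+\frac3{16}<\frac12$, and $|\tilde V_i|<\sqrt3-|\xi_i|$. So $\xi\mapsto\xi-\tilde V$ maps $\mathcal K$ injectively into the cube, and $\mathbb E[1_{\mathcal K}\det(I-\nabla\tilde V)]\le1$.

We have $\psi'(x)=-x$, $|f(y)-y|\le Cy^2$ and $|f'(y)-1|\le C|y|$. Hence both $|\operatorname{tr}\nabla\tilde V+\mathcal DV|$ and $\|\nabla\tilde V\|_F^2$ are at most $C|V|^2+C\|\nabla V\|_F^2$. ∎

### A.2 A Transport Equation for All Gains at Once

Put $S_{jk}=v_{jk}\psi(\xi_{jk})$. This matrix is symmetric, has entries in $[0,\frac3{2N}]$, and has at most $3N$ nonzero entries per row. Hence
$$\|S\|\le C,\qquad\|Sy\|_\infty\le\tfrac3{2N}\|y\|_1,\qquad|Sy|\le CN^{-1/2}\|y\|_1. \tag{2}$$

For $M\ge2$, an *$M$-bounded response* of $W$ is a matrix $G=(I-\chi W)^{-1}\chi$, where $\chi$ is complex diagonal and $\|W\|,\|\chi\|,\|G\|\le M$. It satisfies $G^\top=G$.

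Let $A$ be layer 0, or layers 0 and 1, or the set of all neurons. Let $P_A$ be the coordinate projection onto $A$, and let a bar denote entrywise conjugation. Define
$$g_j=G_{jj},\qquad U=GP_A\bar G,\qquad u_j=U_{jj}=\sum_{k\in A}|G_{jk}|^2,$$
and the defects
$$\alpha_j=(WG)_{jj}-g_j(Sg)_j,\qquad\alpha'_j=(WU)_{jj}-u_j(Sg)_j-\bar g_j(Su)_j .$$
We regard the defects as functions of the pair $(W,G)$.

Equation (3) below is the self-consistent equation of Erdős et al. (2013). We need it simultaneously for all $\chi$.

**Proposition 9.** *There are an absolute constant $C_0$ and an event of probability at least $1-e^{-N}$ on which the following holds. Whenever $\|W-W^0\|_F\le R$ and $M^{C_0}\eta\le1$, every $M$-bounded response of $W$ satisfies, for each of the three sets $A$,*
$$u_j=|g_j|^2\big(1_A(j)+(Su)_j\big)+\varepsilon_j,\qquad\|\varepsilon\|_1+\|\alpha\|_1\le M^{C_0}\eta N. \tag{3}$$

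*Proof.* From $G=\chi+\chi WG$ we get
$$g_j=\chi_j\big(1+(WG)_{jj}\big),\qquad u_j=\chi_j\big(1_A(j)\bar g_j+(WU)_{jj}\big).$$
Therefore $u_j(1+(WG)_{jj})=g_j(1_A(j)\bar g_j+(WU)_{jj})$, which rearranges to
$$\varepsilon_j=g_j\alpha'_j-u_j\alpha_j.$$
It suffices to prove $\|\alpha\|_1+\|\alpha'\|_1\le M^C\eta N$. Enlarging $C_0$, we may take $M$ and $R$ to be integers. The hypothesis forces $L,R,M\le N$. Note also that $n\le2LN$.

*Step 1: fixed gains.* Fix a deterministic complex diagonal $\chi'$ and a deterministic real symmetric $Z'$. Put
$$G'=\big(I-\chi'(W^0+Z')\big)^{-1}\chi'.$$
Let $\mathcal K$ be the open set of $\xi$ where $G'$ exists and $\|G'\|<5M^3$. For $\xi,\xi'\in\mathcal K$,
$$G'(\xi)-G'(\xi')=G'(\xi)\big(W^0(\xi)-W^0(\xi')\big)G'(\xi').$$

Let $X$ be $G'$ or $U'=G'P_A\bar G'$. For $a\in\{\pm1,\pm i\}^n$, define one coordinate of $V$ per synapse:
$$V_{jk}=\sqrt{v_{jk}}\operatorname{Re}(a_jX_{kj}+a_kX_{jk}).$$
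Then $|V|^2\le\frac2N\|X\|_F^2\le M^CL$. By the resolvent identity above, $V$ is $(M^C/N)$-Lipschitz on $\mathcal K$. There are at most $3LN^2$ synapses, so $\|\nabla V\|_F^2\le M^CL$.

For $0<\delta\le1$, apply Lemma 8 to $\lambda V$, with $\lambda=\delta N/(M^{C'}L)$ and $C'$ large. Markov's inequality gives
$$\mathbb P(\xi\in\mathcal K,\ \mathcal DV>\delta N)\le\exp\big(-\delta^2N^2/(M^CL)\big).$$

Let $\partial$ be the derivative with respect to the symmetric pair $W^0_{jk}=W^0_{kj}$. Then
$$\mathcal DV=\operatorname{Re}\sum_ja_j\Big((W^0X)_{jj}-\sum_kS_{jk}\,\partial X_{kj}\Big),$$
where
$$\partial G'_{kj}=g'_kg'_j+(G'_{kj})^2,\qquad\partial U'_{kj}=g'_ku'_j+u'_k\bar g'_j+U'_{kj}(G'_{kj}+\bar G'_{kj}).$$
The last term of each formula contributes at most $\frac CN\|G'\|_F\|X\|_F\le M^CL$ to $\mathcal DV$. The remaining terms give the defects of the pair $(W^0,G')$. Taking a union over $a$ and $X$, we obtain
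$$\|\alpha(W^0,G')\|_1+\|\alpha'(W^0,G')\|_1\le4\delta N+M^CL \tag{4}$$
on $\mathcal K$, outside an event of probability at most $2\cdot4^n\exp(-\delta^2N^2/(M^CL))$.

*Step 2: a net.* Put $\theta=1/(16M^3)$. Given $\chi$ with $\|\chi\|\le M$, round it to a grid of mesh $N^{-C}$, obtaining $\chi'$ with $\|\chi-\chi'\|_F\le\theta$.

A symmetric $Z$ with $\|Z\|_F\le R$ has at most $R^2/\theta^2$ eigenvalues of modulus above $\theta$. Write that part of $Z$ as $\sum\pm y_iy_i^\top$ with $|y_i|\le\sqrt R$, and round the $y_i$ to the same grid. This gives $Z'$ with $\|Z-Z'\|\le2\theta$ and $\|Z-Z'\|_F\le2R$.

The possible pairs $(\chi',Z')$ form a deterministic set of size at most $\exp(M^CR^2LN\log N)$. Take $\delta=M^{C_1}\eta$ with $C_1$ large, and $C_0$ larger still, so that $\delta\le1$. We have
$$\delta^2N^2/L=M^{2C_1}R^2LN\log N.$$
So (4) holds for all pairs and all three sets $A$, outside probability $e^{-MRN}$. Summing over integers $M\ge2$ and $R\ge1$ gives at most $e^{-N}$. This defines the event.

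*Step 3: all gains.* Let $G$ be an $M$-bounded response of $W=W^0+Z$. Take $(\chi',Z')$ from Step 2 and put $W'=W^0+Z'$. We have
$$\|(I-\chi W)^{-1}\|=\|I+GW\|\le2M^2,\qquad\|\chi W-\chi'W'\|\le4M\theta=\frac1{4M^2}.$$
So $G'$ exists, $\|G'\|\le4M^2(M+\theta)<5M^3$, and (4) applies. Moreover,
$$G-G'=(I-\chi W)^{-1}\big[\chi-\chi'+(\chi W-\chi'W')G'\big]$$
has Frobenius norm at most $M^CR$. So does $WG-W^0G'=W(G-G')+ZG'$, and the same bounds hold with $U$ in place of $G$.

The defects of $(W,G)$ and $(W^0,G')$ thus differ by at most $M^CR$ in Euclidean norm. In $\ell^1$ they differ by at most $M^CR\sqrt n\le M^C\eta N$. Since also $L\le\eta N$, the claim follows from (4). ∎

### A.3 Stability Forces Attenuation

Define $\mu(a)\ge0$ by $\cosh\mu(a)=e^{2a}$. This function is concave, because $\mu'(a)=2(1-e^{-4a})^{-1/2}$. It satisfies
$$\mu(0)=0,\qquad\tanh^2(\mu(a)/2)=\tanh a,\qquad\mu(a)\ge2\sqrt a,$$
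the last because $\cosh y\le e^{y^2/2}$.

**Lemma 10.** *Work on the event of Proposition 9. Let $G(w)$ be holomorphic near the closed unit disc, with $G(0)=0$. Suppose that $G(w)$ is an $M$-bounded response of $W$ for all $|w|\le1$. Let $A$ be layer 0, or layers 0 and 1. Let $B$ be a union of at most three layers, at distance at least $d\ge0$ from $A$. Then, for $|w|=e^{-a}<1$,*
$$\frac1N\|G(w)_{BA}\|_F^2\le\frac{C\|G(w)\|^2e^{-\mu(a)d}+M^C\eta}{1-e^{-2a}} .$$

*Proof.* The left side is at most $2M^2$, so we may assume $M^{C_0+1}\eta\le1$. In this proof, $g$ and $|g|$ denote the diagonal matrices with entries $g_j$ and $|g_j|$. Put $F=|g|S|g|$, the analogue of the saturated operator of Ajanki et al. (2019).

Let $|w|=1$. Apply (3) to the set of all neurons, and put $y=1+Su\ge1$. By (2), entrywise,
$$y=1+S\varepsilon+S|g|^2y\ge S|g|^2y .$$
So the nonnegative matrix $S|g|^2$ has spectral radius at most 1. The symmetric matrix $F$ has the same spectrum, hence $\|F\|\le1$ on the unit circle.

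Diagonal phases do not change norms, so $\|F(w)\|=\|g(w)Sg(w)\|$. The function $g(w)Sg(w)/w^2$ is holomorphic. By the maximum principle, inside the disc,
$$\|F(w)\|\le|w|^2=1/\cosh\mu,\qquad\mu=\mu(a).$$

Now solve (3) for the given set $A$:
$$u=|g|(I-F)^{-1}|g|\,1_A+\varepsilon+|g|(I-F)^{-1}|g|\,S\varepsilon . \tag{5}$$
We need $1_B^\top u=\|G_{BA}\|_F^2$. By (2) and (3), the last two terms contribute at most $M^C\eta N/(1-e^{-2a})$.

For the first term, use the Chebyshev expansion
$$(I-F)^{-1}=\coth\mu\,\Big(I+2\sum_{k\ge1}e^{-k\mu}\,T_k(F\cosh\mu)\Big).$$
Each $T_k(F\cosh\mu)$ has norm at most 1, and its $(B,A)$ block vanishes for $k<d$. The $(B,A)$ block of $(I-F)^{-1}$ therefore has norm at most
$$\frac{2\coth\mu\;e^{-\mu d}}{1-e^{-\mu}}\le\frac{2e^{-\mu d}}{1-e^{-2a}} .$$
Finally, $|g_j|\le\|G(w)\|$, and $A$ and $B$ have at most $3N$ elements each. ∎

### A.4 From Responses to Updates

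*Proof of Theorem 1.* Set $\rho=1$ in case (a). Put
$$D=(D_1D_2)^{1/2},\qquad H=\Lambda+DWD,\qquad Y=(z-\Lambda)^{-1},\qquad\chi=D^2Y.$$
Both $J$ and $H$ have characteristic polynomial $\det(z-\Lambda)\det(I-\chi W)$. As $H$ is symmetric, $\|H\|\le\rho$, and so $|\Lambda_{jj}|=|H_{jj}|\le\rho$. For $z\notin[-\rho,\rho]$,
$$G:=(I-\chi W)^{-1}\chi=D(z-H)^{-1}D,\qquad(z-J)^{-1}=Y+YD_1(W+WGW)D_2Y. \tag{6}$$
These identities follow from Neumann series for large $z$, and then by analytic continuation.

For $0<\kappa\le1$ and $w=e^{-a-i\phi}$, substitute
$$z=\tfrac\rho2\big(e^\kappa/w+e^{-\kappa}w\big)=\rho\cosh(\kappa+a+i\phi).$$
Since $|z-\rho|+|z+\rho|=2\rho\cosh(\kappa+a)$, the distance from $z$ to $[-\rho,\rho]$ is at least $\rho(\kappa+a)^2/2$. So $G$, as a function of $w$, satisfies the hypotheses of Lemma 10 with $M=(\gamma/\kappa)^C$.

For $\ell\ge2$, only the term $WGW$ contributes to the $(\ell,0)$ block in (6). It involves $G_{BA}$, where $A$ is layers $0,1$ and $B$ is layers $\ell-1,\ell,\ell+1$. Lemma 10 with $d=\ell-2$ gives, for $0<a\le2$,
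$$\mathcal T_\ell\big((z-J)^{-1}\big)\le(2\gamma/a)^C\big(e^{-\mu(a)\ell}+\kappa^{-C}\eta\big). \tag{7}$$

(a) The block $(J^t)_{\ell0}$ vanishes for $t<\ell$, so assume $t\ge\ell$. Put
$$x_0=(\ell^4/t)^{1/3},\qquad x=\min\{x_0,\tfrac12\log(1/\eta)\},\qquad\kappa=1/t,\qquad a=\sqrt{x/t}+1/t\le2.$$
On the ellipse traced by $z$ as $\phi$ varies,
$$|z|^{2t}\le\cosh^{2t}(a+\kappa)\le e^{x+4},\qquad\mu(a)\ell\ge2x_0^{3/4}x^{1/4}\ge2x.$$
This ellipse has bounded length, and $\sqrt{\mathcal T_\ell}$ is a seminorm. Inserting (7) in $J^t=\frac1{2\pi i}\oint z^t(z-J)^{-1}dz$ gives
$$\mathcal T_\ell(J^t)\le(\gamma t)^C(e^{-x}+e^x\eta)\le(\gamma t)^C(e^{-x_0}+2\sqrt\eta).$$

(b) Define $a_0>0$ by $\rho\cosh a_0=1$. Then $\tanh a_0=\sqrt{1-\rho^2}$ and $\tau^{-1/2}\le a_0<2$. Take $\kappa=a_0/\ell$, $a=a_0-\kappa$ and $\phi=0$, so that $z=1$. Concavity gives $\mu(a)\ell\ge\mu(a_0)(\ell-1)$. Since $\tanh(\mu(a_0)/2)=(1-\rho^2)^{1/4}$, the number $e^{-\mu(a_0)}$ is the stated rate, and (7) gives the claim. ∎

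*Proof of Theorem 2.* Put
$$G(w)=\sum_{k\ge1}\Gamma(k)(e^{-1/t}w)^k,\qquad\hat\chi(w)=\sum_{k\ge1}\chi(k)(e^{-1/t}w)^k.$$
Both are holomorphic near the closed unit disc and bounded on it by $\gamma t$. The recurrence for $\Gamma$ reads $G=\hat\chi+\hat\chi WG$. Hence $(I-\hat\chi W)(I+GW)=I$, and $G(w)$ is a $\gamma t$-bounded response.

Put $x_0=\ell^2/(2t)$, $x=\min\{x_0,\frac12\log(1/\eta)\}$ and $a=x/(2t)+1/t$. On the circle $|w|=e^{-a}$,
$$|w|^{-2t}=e^{x+2},\qquad\mu(a)\ell\ge2\sqrt{x_0x}\ge2x.$$
Lemma 10 and Cauchy's formula for the $t$-th coefficient give $\mathcal T_\ell(\Gamma(t))\le(\gamma t)^C(e^{-x}+e^x\eta)$. We conclude as in (a). ∎

*Proof of Corollary 3.* We may assume $K,\tau\le L^4$. A sum of $K$ matrices has transmission at most $K^2$ times the largest of theirs, and the term $J^0$ contributes nothing. All prefactors are thus bounded by a power of $L$ depending only on $q$. For $C_q$ large, the terms in $\eta$ are at most $L^{-q}/2$. The rate in Theorem 1(b) is at most $\exp(-2\tau^{-1/4})$. Crossing therefore forces $(L^4/K)^{1/3}$, $L\tau^{-1/4}$ or $L^2/K$, respectively, to be $O_q(\log L)$. ∎

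## B Proof of Theorem 4

Here $S_{jk}=v_{jk}$, and every row of $S$ sums to 1. On vectors that are constant on layers, $S$ acts as the reflecting simple random walk on $\{0,\dots,L\}$.

Consider a symmetric matrix with independent centered Gaussian entries whose variances are at most $1/N$ and sum to 1 in each row. Bandeira and van Handel (2016, Theorem 1.1) bound its expected norm by $2(1+\delta)+C_\delta\sqrt{\log n/N}$, for every $\delta\in(0,\frac12]$. Gaussian concentration and Borel–Cantelli then give $\limsup\|W^0\|\le2$ almost surely. Likewise, the event of Proposition 9 holds for all large $N$.

**The diagonal.** Let $G=(z-W^0)^{-1}$, with $z=\zeta+1/\zeta$ and $|\zeta|<1$. This is a response with $\chi=I/z$. Since $(W^0G)_{jj}=zg_j-1$, the definition of $\alpha$ gives
$$g_j-\zeta=\zeta g_j\big(S(g-\zeta)\big)_j+\zeta\alpha_j .$$
For $z\in[4,5]$ and large $N$ we have $|\zeta g_j|\le\frac12$. As $S$ is an $\ell^1$ contraction, $\|g-\zeta\|_1\le2\|\alpha\|_1=o(N)$.

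The holomorphic functions $\frac1N\sum_j(g_j(z)-\zeta(z))^2$ thus tend to zero on $[4,5]$. They are eventually uniformly bounded on each half-plane $\operatorname{Re}z>2+\delta$. By Vitali's theorem, they tend to zero at every real $z>2$.

**The transmission.** Take $z=2/\rho$. Then $\zeta=e^{-a}$ with $\rho\cosh a=1$, and $\zeta^2=1/\cosh\mu$. With $A$ equal to layer 0, equation (3) becomes $u=\zeta^2(1_A+Su)+o(N)$ in $\ell^1$. So $u=\zeta^2f+o(N)$, where $f$ solves $f=1_A+\zeta^2Sf$. Substitution shows that the value of $f$ on layer $\ell$ is
$$f_\ell=\frac{\cosh(\mu(L-\ell))}{\tanh\mu\,\sinh(\mu L)} .$$
Layer $L$ has $N/2$ neurons, so
$$\mathcal T_L(G)\to\frac1{2\sinh\mu\,\sinh(\mu L)}. \tag{8}$$
Since $(I-J)^{-1}=zG$, this gives the stated limit.

**The crossing times.** Choose $\rho$ so that $\mu=\log L/(2L)$. Then (8) tends to infinity with $L$, while $a\asymp\mu^2$ and $\tau\asymp\mu^{-4}$. This attains the second bound of Corollary 3.

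For large $N$ we have $\|J\|\le1-1/(2\tau)$. Hence $\|\sum_{t>K}J^t\|\le1$ for $K=\lceil2\tau\log(2\tau)\rceil=O(L^4/\log^3L)$. Since $\sqrt{\mathcal T_L(X)}\le\|X\|$, the partial sum has transmission at least 1. This attains the first bound.

For the third, use the heavy-ball neurons $s_{t+1}=\zeta(W^0s_t+b)-\zeta^2s_{t-1}$. They satisfy $\|\chi(t)\|\le1$ and
$$\sum_t\Gamma(t)w^t=\zeta w\,(1-\zeta wW^0+\zeta^2w^2)^{-1}.$$
So $\Gamma(t)=\zeta^tU_{t-1}(W^0/2)$, where $U_{t-1}$ is the Chebyshev polynomial of the second kind. Once $\|W^0\|\le2\cosh(a/2)$, we have
$$\|\Gamma(t)\|\le te^{-at/2}\le1/a\le L^2,\qquad\sum_t\Gamma(t)=G.$$
The tail beyond $K=Ca^{-1}\log(1/a)=O(L^2/\log L)$ has norm at most 1. ∎

## C Output Neurons Inside the Loop (Proposition 5)

Work on $\mathcal C$, and extend $Q$ by zeros to all hidden neurons. Let $h$ and $\hat h$ be the hidden pre-activations at the two steady states. They satisfy $|\hat h-h|\le\rho|\hat h-h|+\sqrt k$. Hence the hidden gain matrices satisfy $\|\hat D_1-D_1\|_F\le\gamma\tau\sqrt k$.

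Decompose $\hat J^t$ according to the last visit to an output neuron. Since $\|\hat J\|\le1$,
$$\|(\hat J^t)_{\ell,\rm out}\|\le\sum_{i<t}\big\|\big((\hat D_1W)^i\hat D_1Q^\top\big)_\ell\big\|_F .$$

Replace the factors $\hat D_1$ by $D_1$ one at a time, starting from the right. Each replacement costs at most $\|\hat D_1-D_1\|_F$ times the largest row norm of a matrix $(WD_1)^{i'}Q^\top$. As $W$ and $D_1$ do not depend on $Q$, the entries of this matrix are centered Gaussians of variance at most $1/N$. Its expected largest row norm is thus at most $C\sqrt{k\log n/N}$.

There are at most $t^2$ replacements. Finally, $\mathbb E_Q\|(J^iD_1Q^\top)_\ell\|_F^2\le k\,\mathcal T_\ell(J^i)$. ∎

## D Convolutional Model (Theorem 6)

Constants now depend on $P$ and $r_0$. The quantities $\chi_j$, $g_j$ and $u_j$ become $P\times P$ blocks, with $\chi_j$ and $g_j$ complex symmetric. Put $B_{kjr}=B_{jkr}^\top$ and $\xi_{kjr}=\xi_{jkr}$, and replace $S$ by
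$$\mathcal S[X]_j=\sum_{k,r}\psi(\xi_{jkr})\,B_{jkr}X_kB_{jkr}^\top .$$
This map preserves positive semidefiniteness, is self-adjoint for the Frobenius inner product, and satisfies (2) up to constants.

**Transport equation.** The defects are
$$\alpha_j=(WG)_{jj}-\mathcal S[g]_jg_j,\qquad\alpha'_j=(WU)_{jj}-\mathcal S[g]_ju_j-\mathcal S[u]_j\bar g_j .$$
We have $g_j=(I+(WG)_{jj})^\top\chi_j$ and $u_j=\chi_j(1_A(j)\bar g_j+(WU)_{jj})$. Multiplying the second identity on the left by $(I+(WG)_{jj})^\top$ gives
$$u_j=g_j\big(1_A(j)I+\mathcal S[u]_j\big)g_j^*+\varepsilon_j,\qquad\varepsilon_j=g_j\alpha'_j-\alpha_j^\top u_j .$$

In Step 1 of Proposition 9, let each $a_j$ be a $P\times P$ matrix with entries in $\{\pm1,\pm i\}$, and take
$$V_{jkr}=\operatorname{Re}\operatorname{tr}\big(a_jB_{jkr}X_{kj}+a_kB_{kjr}X_{jk}\big).$$
The norm and Lipschitz bounds on $V$ are unchanged. With $B=B_{jkr}$ and primes dropped, the derivatives in $\xi_{jkr}$ are
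$$\partial G_{kj}=g_kB^\top g_j+G_{kj}BG_{kj},$$
$$\partial U_{kj}=g_kB^\top u_j+u_kB^\top\bar g_j+G_{kj}BU_{kj}+U_{kj}B\bar G_{kj}.$$
The diagonal blocks produce the defects, and the other terms again contribute at most $M^CL$. Steps 2 and 3 apply as written, rounding the symmetric blocks of $\chi$. Hence $\|\varepsilon\|_1\le M^C\eta N$.

**Attenuation.** Put $\mathcal L_w[X]=\mathcal S[g(w)Xg(w)^*]$. On $|w|=1$, take $A$ to be all channels and put $y=I+\mathcal S[u]$. As in Lemma 10,
$$\mathcal L_w[y]\preceq y,\qquad I\preceq y\preceq M^CI.$$
So $\mathcal L_w^k[I]\preceq M^CI$ for all $k$.

For a fixed vector $f$, the quantity $f^*\mathcal L_w^k[I]_jf$ is a sum of squared moduli of holomorphic functions of $w$, each vanishing to order $k$ at zero. The maximum principle gives $\mathcal L^k_w[I]\preceq M^C|w|^{2k}I$ in the disc. Since $\mathcal L_w$ is a positive map, its spectral radius is at most $|w|^2$.

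Formula (6) holds with $\Lambda=0$ and $D=(D_2D_1)^{1/2}$, and the matrices $J$ and $DWD$ have the same nonzero eigenvalues. At the point $w$ corresponding to $z=1$, the matrix $G$ is real and positive semidefinite, and so is each $g_j$.

Put $\mathcal G[X]=g^{1/2}Xg^{1/2}$. The map $\mathcal G\mathcal S\mathcal G$ is self-adjoint, couples only equal or adjacent layers, and has the spectrum of $\mathcal L_w=\mathcal S\mathcal G^2$. Its norm is therefore at most $|w|^2$. Equation (5) and the Chebyshev expansion now apply with $\mathcal G$ in place of $|g|$. They bound $\sum_{j\in B}\operatorname{tr}u_j=\|G_{BA}\|_F^2$ as in Lemma 10. The proof of Theorem 1(b) uses that lemma only at this point $w$. ∎

## E Orthogonal Weights (Theorem 7)

We use two facts. Independent Haar orthogonal conjugates of bounded deterministic families with limiting distributions are asymptotically free (Collins and Śniady, 2006). A 1-Lipschitz function on a product of copies of $SO(N)$ deviates from its mean by $\delta$ with probability at most $2e^{-cN\delta^2}$ (Meckes, 2019, Chapter 5). The expansion in Step 2 is the coherent-potential expansion studied by Neu and Speicher (1995).

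**Step 1: the free limit.** Write $O_\ell=Q_\ell^\top Q_{\ell+1}$, with independent Haar matrices $Q_\ell$. Conjugation by $\bigoplus Q_\ell$ turns $W$ into $\Omega\otimes I$, where $\Omega$ is a scalar tridiagonal matrix with zero diagonal. It turns a diagonal matrix $X$ of layer $\ell$ into $Q_\ell XQ_\ell^\top$. Changing the sign of a column of $Q_\ell$ leaves this last matrix unchanged, so we may assume $Q_\ell\in SO(N)$ in it.

The normalized trace of a fixed word in such bounded matrices is $O(N^{-1/2})$-Lipschitz in the $Q_\ell$. A fixed deviation from its mean thus has probability at most $e^{-c'N^2}$, with $c'>0$ independent of $N$. Bounded diagonal matrices have operator-norm nets of size $e^{O(N)}$. So, almost surely, each such trace approaches its mean uniformly over the diagonal matrices.

Take a sequence of matrices $J$ realizing the lim sup. Pass to a subsequence along which the empirical law of $(\Lambda,D_1,D_2)$ converges in each layer. The limit consists of free commutative algebras $\mathcal A_0,\dots,\mathcal A_L$ with a faithful trace $\varphi$. Write $\|X\|_2^2=\varphi(X^*X)$. In the limit:

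- $\mathcal T_\ell(J^t)$ becomes $\|(J^t)_{\ell0}\|_2^2$;
- $\|H\|\le1$, since all moments of $H$ are bounded by 1;
- $D_\ell=0$ with probability at least $p$.

Formula (6) remains valid. A layer with $D_\ell\equiv0$ splits $G$ into uncoupled blocks, which can be treated separately. So we may assume that there is no such layer.

**Step 2: an orthogonal expansion.** For large $|z|$ and a scalar diagonal matrix $\Sigma$, put $\Omega'=\Omega-\Sigma$ and write
$$\frac{\chi_\ell}{1-\Sigma_\ell\chi_\ell}=m_\ell+h_\ell,\qquad m_\ell\in\mathbb C,\quad\varphi(h_\ell)=0.$$
Regard $m$ and $h$ as diagonal matrices. Put $B=\Omega'(I-m\Omega')^{-1}$ and $P=I+mB$.

The matrix $B$ has zero diagonal exactly when $\Sigma=\operatorname{diag}(\Omega'm\Omega'(I-m\Omega')^{-1})$. For large $|z|$, the right side is a contraction of the ball $\|\Sigma\|\le1$. Take $\Sigma$ to be its fixed point. From $G=(I-(m+h)\Omega')^{-1}(m+h)$ we obtain
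$$G=m+mBm+P(I-hB)^{-1}hP^\top .$$

By freeness, the closed spans of products of centered elements of $\mathcal A_{\ell_1},\dots,\mathcal A_{\ell_k}$, with consecutive indices distinct, are orthogonal for different words. The component of $G_{\ell r}$ on such a word is
$$P_{\ell\ell_1}B_{\ell_1\ell_2}\cdots B_{\ell_{k-1}\ell_k}P_{r\ell_k}\;h_{\ell_1}\cdots h_{\ell_k}. \tag{9}$$
In particular, $m_\ell+h_\ell$ is the projection of $G_{\ell\ell}$ on $L^2(\mathcal A_\ell)$, and $\varphi(G_{\ell r})=m_\ell B_{\ell r}m_r$ for $\ell\ne r$.

The function $\varphi(G_{\ell\ell})$ is the Stieltjes transform of a nonzero positive measure on $[-1,1]$, so it has no zero off that interval. The last two formulas therefore extend $m$, $h$, $B$ and $P$ holomorphically to $\mathbb C\setminus[-1,1]$, and (9) persists there.

Two further facts hold for large $|z|$ and persist by continuation. First, $m+mBm=(m^{-1}-\Omega')^{-1}$ is the inverse of a tridiagonal matrix, so
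$$B_{\ell r}=B_{\ell k}m_kB_{kr}\qquad(\ell<k<r).$$
Second, $m_\ell+h_\ell$ vanishes where $D_\ell=0$. With $\nu_\ell=\|h_\ell\|_2\le\|G\|$, Cauchy–Schwarz gives $|m_\ell|^2\le(1-p)(|m_\ell|^2+\nu_\ell^2)$. Hence $\nu_\ell^2\ge p|m_\ell|^2>0$.

**Step 3: the Schwarz lemma.** Put $F_{\ell r}=\nu_\ell|B_{\ell r}|^2\nu_r$. By (9) and Parseval's identity,
$$\|G_{\ell r}\|_2^2=|\varphi(G_{\ell r})|^2+\sum_{i,j}|P_{\ell i}|^2\nu_i\Big(\sum_{k\ge0}F^k\Big)_{ij}\nu_j|P_{rj}|^2 .$$
The left side is finite and $P_{\ell\ell}=1$. So the series converges entrywise, and $\|F\|<1$.

We also have $|P_{\ell i}|^2\nu_i\le p^{-1}\nu_\ell(I+F)_{\ell i}$, and $|\varphi(G_{\ell r})|^2\le p^{-2}\nu_\ell\nu_rF_{\ell r}$ for $\ell\ne r$. Therefore
$$\|G_{\ell r}\|_2^2\le5p^{-2}\|G\|^2\,\big((I-F)^{-1}\big)_{\ell r}\qquad(\ell\ne r). \tag{10}$$

Put $z=(w+1/w)/2$. Each $F_{\ell r}/|w|^2$ is the norm of the function $B_{\ell r}^2\,h_\ell\otimes h_r/w^2$, which is holomorphic on the unit disc. So $f^\top Ff/|w|^2$ is subharmonic for every nonnegative unit vector $f$. The maximum principle, on circles of radius tending to 1, gives $\|F\|\le|w|^2$.

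**Step 4: decay.** For $\ell<k<r$, Step 2 gives
$$F_{\ell k}F_{kr}=F_{\ell r}\,\nu_k^2/|m_k|^2\ge pF_{\ell r}.$$
Let $d=r-\ell$. Counting increasing paths with $j$ steps,
$$1\ge(F^j)_{\ell r}\ge\binom{d-1}{j-1}p^{j-1}F_{\ell r}.$$
Summing with weights $2^{-j}$ gives $F_{\ell r}\le2(1+p/2)^{1-d}\le3e^{-pd/3}$.

Following Combes and Thomas (1973), put $F^\theta_{\ell r}=e^{\theta(\ell-r)}F_{\ell r}$ for $|\theta|\le p/6$. The symmetric part of $F^\theta$ differs from $F$ in norm by at most
$$6\sum_{d\ge1}e^{-pd/3}\big(\cosh(\theta d)-1\big)\le C\theta^2/p^3.$$
Take $|\theta|=cp^{3/2}\sqrt{1-|w|^2}$ with $c$ small. The symmetric part of $I-F^\theta$ is then at least $(1-|w|^2)/2$, so $\|(I-F^\theta)^{-1}\|\le2/(1-|w|^2)$. Undoing the conjugation,
$$\big((I-F)^{-1}\big)_{\ell r}\le\frac{2e^{-|\theta||\ell-r|}}{1-|w|^2}.$$

Combine this with (10) and (6), using the trivial bound $\|G_{\ell\ell}\|_2\le\|G\|$ for diagonal blocks. For $|w|=e^{-a}$ with $0<a\le2$, and an absolute constant $c_1\in(0,1]$, we get
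$$\|((z-J)^{-1})_{\ell0}\|_2^2\le\Big(\frac{2\gamma}{pa}\Big)^C\exp\big(-2c_1p^{3/2}\ell\sqrt a\big).$$
The contour integral in the proof of Theorem 1(a), with $\kappa=0$ and $x=((c_1p^{3/2}\ell)^4/t)^{1/3}$, now gives $\|(J^t)_{\ell0}\|_2^2\le(\gamma t/p)^Ce^{-x}$. This is the stated bound. ∎
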